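# CROSS-VALIDATION, PROJECTION PURSUIT AND DIMENSION REDUCTION WITHOUT THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The distribution of a response, $Y$, often depends on a long vector, $X$, of explanatory variables through only a few linear combinations. A lender, for example, may hold hundreds of correlated measurements on each borrower, when two or three indices determine the distribution of losses. In principle cross-validation can identify the indices, by giving infinite bandwidth to all other directions, but this means minimising a nonconvex function of very many variables. Inverse regression is cheap, but it rests on the linearity condition, and without that condition it can return wrong directions. We show that wrong directions need do no lasting harm. Our method alternately adds the directions along which a hold-out cross-validation criterion falls most steeply, and uses the criterion to discard those that have become irrelevant. We assume that the $p$-vector $X$ has exponential tails and a log-density whose curvature is bounded below. Any vector with such tails qualifies once normal noise of fixed variance is added to it. We assume too that the conditional density is a fixed, twice differentiable function of $d$ indices, satisfying a "transparency" condition. In regression with normal errors, that condition holds if the regression function is a polynomial, or has a single, nondegenerate highest peak. Then, for every such design, every position of the index space, and $p$ as large as $n/(\log n)^{11}$, the method finds $d$ with probability converging to 1. Up to logarithmic factors it uses $n^3$ operations, and estimates both the index space and the conditional density with squared error of order $n^{-4/(d+5)}+p/n$. The first term is the conventional rate when the indices are known. The constants in these results are not explicit.

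KEYWORDS. Bandwidth matrix, central subspace, conditional density, conditional independence, inverse regression, kernel methods, multi-index model, polynomial time, relevant and irrelevant directions.

SHORT TITLE. Finding relevant directions.

## 1. INTRODUCTION

A conditional density can be estimated accurately from many explanatory variables only if most of the information in them can be set aside. Hall, Racine and Li (2004) showed that cross-validation does this of its own accord. It oversmooths those components of $X$ that are independent of the response and of the relevant components, and so attains the convergence rate that would apply if they had never been recorded. In their theory the number of components is fixed, and the criterion is minimised globally.

Those authors suggested two extensions, without proof. One was that a full bandwidth matrix should remove irrelevant linear combinations of continuous variables. The other was that irrelevance might be defined by conditional independence, so that irrelevant variables could depend on relevant ones. Together these suggestions lead to the model

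$$g(y|x)=G(y\,|\,B^{\rm T}x)\,, \tag{1.1}$$

where $g$ is the density of $Y$ given the $p$-vector $X$, and $B$ is a $p\times d$ matrix with orthonormal columns. None of $d$, $B$, $G$ and the distribution of $X$ is known. When $d$ is minimal, the span of $B$ is called the central subspace.

If $p$ is large then the main obstacle is computational. The number of essentially different $d$-dimensional subspaces grows exponentially with $p$, and the cross-validation criterion is not convex. Inverse regression avoids the search by taking eigenvectors of matrices built from the first two moments of $X$ given $Y$. However, the guarantee that those eigenvectors lie in the central subspace requires $E(X|B^{\rm T}X)$ to be linear and, for second moments, ${\rm var}(X|B^{\rm T}X)$ to be constant. These conditions fail as soon as an irrelevant variable is, say, a noisy version of the square of a relevant one.

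In this paper we show that the search can be completed in polynomial time without either condition, and with nearly as many variables as observations. We ask that $X$ have exponential tails and a log-density whose curvature is bounded below. This allows any number of clusters, and strong nonlinear dependence among components. We ask that $G$ be fixed, twice differentiable, and transparent in a sense defined at (3.4). Nothing is assumed about $B$. Under these conditions, if $p(\log n)^{10}/n\to0$, our estimator identifies $d$, and recovers both $g$ and the central subspace with squared error

$$n^{-4/(d+5)}+p/n$$

up to logarithmic factors.

Three observations explain the result. First, a direction proposed by inverse regression may lie far from the central subspace, but it always helps to predict $Y$. Integrated squared error cannot fall below zero, and so only boundedly many directions, right or wrong, can each help by a given amount. That bound does not depend on $p$.

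Secondly, the supply of helpful directions does not run out until those already collected nearly span the central subspace. Here it is essential that we estimate a density and not a mean. A regression function is easily made uncorrelated with every quadratic in $X$. It is much harder to conceal the whole distribution of $Y$, since extreme values of the regression function force the indices either far from the origin or close to one point. Transparency expresses this property. It involves $G$ alone, and it holds, for example, for every polynomial regression with normal errors.

Thirdly, once the collected directions nearly span the central subspace, the wrong ones among them are nearly irrelevant. They are few in number, so cross-validation can afford to search among them and remove them. One cycle of collection and removal halves the error, until the level of sampling noise is reached. Hall, Racine and Li contrasted their method with projection pursuit, which they viewed as giving only an approximation to $g$. In our construction each of the two methods supplies what the other lacks.

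The result has limitations. The explanatory variables are continuous, with full support. We validate on held-out blocks of data, and we make no claim about the global minimiser of the leave-one-out criterion. Our constants come from compactness arguments and may be very large. Thus the theory establishes what is possible in polynomial time, but it does not prescribe an implementation for small samples.

The method is defined in section 2. Section 3 shows that integrated squared error has no false stationary points of the kind that could stop it, and section 4 states the main theorem. Examples are given in section 5, and the main theorem is proved in section 6.

Inverse regression was introduced by Li (1991) and Cook and Weisberg (1991). Lin, Zhao and Liu (2018) showed that, under the linearity condition, the first-moment method is consistent when $p/n\to0$. Hall and Li (1993) and Steinberger and Leeb (2018) proved, for suitable designs, that linearity holds approximately for most subspaces, though not for all. Methods that dispense with linearity include those of Hristache, Juditsky, Polzehl and Spokoiny (2001), Xia (2007), Fukumizu, Bach and Jordan (2009) and Ma and Zhu (2012). Their theory is for fixed $p$, and they either start from a $p$-variate smoother or solve a nonconvex problem. Conn and Li (2019) obtained a $d$-variate rate for the global minimiser of $K$-fold cross-validation over bandwidth matrices, again for fixed $p$.

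For normal $X$, efficient recovery from about $p$ observations was established by Chen and Meka (2020) for polynomials, and by Damian, Lee and Bruna (2025) for a much wider class of models. Latourelle-Vigeant and Misiakiewicz (2026) treated spherically symmetric designs. From the first two of these papers we take the ideas of conditioning on directions already found, and of exploiting extreme responses; see also Diakonikolas, Iakovidis, Kane and Zarifis (2025). For general designs, Kalai and Sastry (2009) gave a prediction method for monotone functions of one index. The work closest in spirit to ours is that of Diakonikolas, Kane and Ma (2026), who build a subspace recursively in order to learn classifiers under log-concave designs. The accounting argument in our first observation is familiar from projection pursuit (Friedman, Stuetzle and Schroeder, 1984; Jones, 1987) and from multicalibration (Hébert-Johnson, Kim, Reingold and Rothblum, 2018). To our knowledge, no polynomial-time method has previously been shown to recover an arbitrary central subspace from about $p$ observations over a comparable class of designs.

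## 2. METHODOLOGY

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, satisfying (1.1) with $d\ge1$. Write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H=L^2(\mathbb R)$. We regard a function $F(y|x)$ as a map $x\mapsto F(x)\in\mathcal H$, and measure its error by

$$\rho(F)^2={\rm ISE}(F)=\int\{F(y|x)-g(y|x)\}^2\,m(x)\,dx\,dy\,,$$

where $m$ is the density of $X$.

A *frame* is a matrix $A$ having $p$ rows and orthonormal columns. Put $P_A=AA^{\rm T}$ and

$$\delta(A)=|(I-P_A)B|\,.$$

Thus $\delta(A)=0$ if and only if the span of $A$ contains that of $B$. If $A$ has $d$ columns then $\delta(A)=|P_A-P_B|$, and if it has fewer then $\delta(A)=1$.

Let $J=\lceil\log_2n\rceil$, and divide the data into $(J+1)^2$ blocks, each of size $N=\lfloor n/(J+1)^2\rfloor$. Every sum over $i$ below is taken over a single block. Our kernel estimator is

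$$\hat g_{A,h}(y|x)=\frac{\sum_iK\{A^{\rm T}(x-X_i)/h\}\,h^{-1}L\{(y-Y_i)/h\}}{\sum_iK\{A^{\rm T}(x-X_i)/h\}}\,, \tag{2.1}$$

where $K$ is the indicator of the unit ball, $L$ is the uniform density on $[-1,1]$, and $0/0=0$. It has bandwidth $h$ within the span of $A$, and infinite bandwidth in every orthogonal direction. If $F$ has been constructed from other blocks, its cross-validation criterion is

$${\rm CV}(F)=N^{-1}\sum_i\big\{\|F(X_i)\|^2-2F(Y_i|X_i)\big\}\,.$$

This is unbiased for ${\rm ISE}(F)$, up to a term that does not depend on $F$.

To look for new directions we perturb $F$. For each $q\ge1$, consider the functions $\phi(y|v)$ on $\mathbb R\times\mathbb R^q$ that are finite rational combinations of indicators of bounded rational boxes, and that satisfy $\|\phi(v)\|\le1$ for all $v$. Enumerate them so that the $\ell$th involves at most $\ell$ boxes, and let $\Phi_\ell$ consist of the first $\ell$. The value of $q$ will always be the number of columns of the frame in use. Put $\tilde x=(1,x^{\rm T})^{\rm T}$ and

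$$\widehat M(\phi;A,F)=N^{-1}\sum_i\Big\{\phi(Y_i|A^{\rm T}X_i)-\big\langle\phi(A^{\rm T}X_i),F(X_i)\big\rangle\Big\}\,\tilde X_i\tilde X_i^{\rm T}\,. \tag{2.2}$$

The derivative of CV at $F$, in the direction $\phi(y|A^{\rm T}x)\,(w^{\rm T}\tilde x)^2$, equals $-2w^{\rm T}\widehat Mw$. Therefore the steepest unit vector $w$ is an eigenvector of $\widehat M$.

A *run* of the method is indexed by three positive integers: a working dimension $k\le p$, a number of steps $T$, and a resolution $\ell$. It starts from $F=0$ and any fixed frame $A$ with $k$ columns. It then performs $J$ cycles, each consisting of two stages.

*Pursuit.* Put $(A_0,F_0)=(A,F)$. For $t=0,\dots,T-1$, compute $\widehat M(\phi;A_t,F_t)$ from a new block, for each $\phi\in\Phi_\ell$. Among all eigenvalues of these matrices let $\lambda_t$ be largest in absolute value, and let $\phi_t$ and the unit eigenvector $w_t$ correspond to it. Define

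$$F_{t+1}(y|x)=F_t(y|x)+T^{-1/2}\lambda_t\,\phi_t(y|A_t^{\rm T}x)\,(w_t^{\rm T}\tilde x)^2\,. \tag{2.3}$$

Form the frame $A_{t+1}$ by adding at most one column to $A_t$, so that its span contains the vector of the last $p$ components of $w_t$. Then $F_{t+1}$ is a function of $A_{t+1}^{\rm T}x$.

*Elimination.* Consider the $p\times k$ matrices

$$A+2^{1-j}A_T\Theta\,, \tag{2.4}$$

where $0\le j\le J$ and the entries of $\Theta$ are multiples of $1/\ell$ in $[-1,1]$. For each of them choose a frame $A'$, with $k$ columns, whose span contains its columns. From a new block compute $\hat g_{A',h}$, for each such $A'$ and each power $h$ of 2 in $[n^{-1/5},1]$. On a further block find the estimator that minimises CV. That estimator and its frame become the new $F$ and $A$.

We perform every run for which $(2\ell+1)^{k(k+T)}\le J$. Different runs may share blocks. Since $T\le J$, no run needs more than $J(J+2)$ of them, and one block remains. On it we compute CV for the final estimator of each run. Let $\hat d$ be the least $k$ for which some run comes within $1/J$ of the smallest of these values. Among runs with $k=\hat d$, take the one with the smallest CV, and denote its estimator by $\hat g$ and its frame by $\hat A$.

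The numbers of runs, cycles, steps and candidates are bounded by powers of $\log n$. If $p\le n$ then each evaluation of CV, and each eigenvalue problem, takes $O(n^3)$ arithmetic operations, up to a similar factor. The total cost is therefore $n^3$ times a power of $\log n$. That power does not depend on $d$ or $G$.

## 3. INTEGRATED SQUARED ERROR PROPERTIES

*3.1. Main results.* We assume that, for a constant $C_0$,

$$E\exp(|w^{\rm T}X|/C_0)\le2\quad\text{for each unit vector }w\,, \tag{3.1}$$

$$m>0\,,\quad\text{and}\quad\log m(x)+\tfrac12C_0|x|^2\ \text{ is convex}\,. \tag{3.2}$$

For smooth $m$, (3.2) says that the Hessian of $\log m$ is bounded below by $-C_0I$. It places no upper bound on the Hessian, so $m$ can have any number of modes.

Write $G(z)=G(\cdot|z)\in\mathcal H$. Our smoothness condition is:

> $G(y|z)$ is bounded; and the map $(t,z)\mapsto G(\cdot+t\,|z)\in\mathcal H$ has two continuous derivatives, whose norms are bounded by a polynomial in $|z|$. (3.3)

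Finally, we call $G$ *transparent* if:

> for each subspace $W\ne\{0\}$ of $\mathbb R^d$, the following is true for all $z$ in a set of positive Lebesgue measure. Whenever $Z$ has a positive density on the flat $z+W$, with all moments finite, and $Y$ has density $G(Z)$ given $Z$, the quantities $E(Z|Y)$ and $E(ZZ^{\rm T}|Y)$ are not both constant. (3.4)

Condition (3.4) does not involve $p$, $B$ or $m$. It implies that $G$ is not constant along any direction, so that $d$ is minimal. Simple sufficient conditions are given in section 5.

The expected value of the matrix at (2.2) is

$$M(\phi;A,F)=E\Big[\big\langle\phi(A^{\rm T}X),\,g(X)-F(X)\big\rangle\,\tilde X\tilde X^{\rm T}\Big]\,.$$

**Theorem 3.1.** *Assume* (1.1) *and* (3.1)–(3.4). *There is a constant $c>0$, depending only on $G$ and $C_0$, with the following properties.*

(a) *For every frame $A$, each function $F$ of $A^{\rm T}x$ satisfies $\rho(F)\ge c\,\delta(A)$. The function $F(x)=G(B^{\rm T}P_Ax)$ satisfies $\rho(F)\le\delta(A)/c$.*

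(b) *Given $q\ge1$ and $\eta>0$ there exists $\ell_0$, depending only on $q$, $\eta$, $G$ and $C_0$, such that*

$$\max_{\phi\in\Phi_\ell}|M(\phi;A,F)|\ge c\,\delta(A)-\eta\,\rho(F) \tag{3.5}$$

*whenever $\ell\ge\ell_0$, $A$ has at most $q$ columns, and $F$ is a function of $A^{\rm T}x$ with $\rho(F)<\infty$.*

Part (a) says that $\delta(A)^2$ is, up to constants, the least integrated squared error attainable using the directions in $A$. Part (b) says that, while this error is substantial, an eigenvector calculation reveals a way of reducing it. It is crucial that $c$ does not depend on $q$. Wrong directions therefore cannot make further progress harder, however many have accumulated.

*3.2. Proof of Theorem 3.1.*

*Step (i): Regular densities.* Call a density $f$ on $\mathbb R^q$ *regular* if it satisfies (3.2). Regularity is preserved by rotation, and by conditioning on some of the components. It is also preserved by marginalisation, since by Hölder's inequality an integral of log-convex functions is log-convex. (The integral is finite almost everywhere, and hence everywhere.)

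If $s+C_0x$ is a subgradient of $\log f+\frac12C_0|\cdot|^2$ at $x$, then

$$f(x+t)\ge f(x)\exp\big(s^{\rm T}t-\tfrac12C_0|t|^2\big)\,,\qquad f(x)\exp\{|s|^2/(2C_0)\}\le\{C_0/(2\pi)\}^{q/2}\,. \tag{3.6}$$

The second inequality follows on integrating the first over $t$. Suppose $\int|x|^2f\le a$. Then there is a point in the ball of radius $(2a)^{1/2}$ at which $f$ exceeds a positive constant, and by (3.6), $s$ is bounded there. The first inequality, applied at that point, gives $\log f(x)\ge-C(1+|x|^2)$ for all $x$. The second then gives

$$|\log f(0)|\le C\,,\qquad|\nabla\log f(x)|\le C(1+|x|)\quad\text{almost everywhere}\,, \tag{3.7}$$

where $C$ depends only on $q$, $a$ and $C_0$. Now apply the Arzelà–Ascoli theorem, tightness and Scheffé's lemma. Every sequence of regular densities on $\mathbb R^q$ with bounded second moments has a subsequence converging, locally uniformly and in $L^1$, to a regular density.

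*Step (ii): A bound that does not depend on dimension.* A *configuration* consists of a random vector $(V,U)\in\mathbb R^q\times\mathbb R^r$, a number $\delta\in[0,1]$, and matrices $\Gamma$ and $\Delta$. We require that $q\ge1$ and $1\le r\le d$, that $(V,U)$ satisfy (3.1) and (3.2) in place of $X$, and that

$$|\Delta|=1\,,\qquad\Gamma\Gamma^{\rm T}+\delta^2\Delta\Delta^{\rm T}=I_d\,.$$

Put $\zeta=\Gamma V$ and $Z=\zeta+\delta\Delta U$. Being an orthogonal projection of $(V,U)$, the vector $Z$ has a regular density. With $G'$ denoting the derivative of $z\mapsto G(z)$, define

$$D=\int_0^1G'(\zeta+s\delta\Delta U)\,\Delta U\,ds\,,\qquad\text{so that}\qquad\delta D=G(Z)-G(\zeta)\,. \tag{3.8}$$

By (3.3), $\|D\|$ is bounded by a fixed polynomial in $|\zeta|+|U|$. Each of its moments is therefore bounded uniformly over configurations. Let $Q=Q(U)$ range over the monomials of degree 1 or 2 in $U$. We claim that there exists $c_1>0$, depending only on $G$ and $C_0$, such that in every configuration

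$$\max_QE\,\|{\rm cov}(D,Q\,|\,V)\|\ge c_1\,. \tag{3.9}$$

Suppose instead that the left-hand side converges to zero along a sequence of configurations, in which $q$ may diverge. Passing to a subsequence, we may take $r$ fixed, $\delta\to\delta_*$ and $\Delta\to\Delta_*$. Let $\mu$ be the conditional distribution of $U$ given $V$, and put $\kappa=\int\exp\{|u|/(dC_0)\}\,\mu(du)$. By (3.1), $E\kappa\le2$. Hence the random triples $(\zeta,\mu,\kappa)$ are tight, when measures are given the weak topology. By Skorokhod's representation theorem we may suppose that, along a further subsequence, they converge almost surely to a limit $(\zeta_*,\mu_*,\kappa_*)$.

On each convergent path, the measures $\mu$ have regular densities and bounded exponential moments. By step (i), $\mu_*$ has a regular density. Moreover the covariances in (3.9), which are functions of $(\zeta,\mu,\delta,\Delta)$, converge in $\mathcal H$ to their values at $(\zeta_*,\mu_*,\delta_*,\Delta_*)$. By Fatou's lemma these limits vanish almost surely, for every $Q$.

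Let $U_*$ have distribution $\mu_*$ given $(\zeta_*,\mu_*)$, and put $Z_*=\zeta_*+\delta_*\Delta_*U_*$. Then $Z_*$ is the weak limit of $Z$, and so by step (i) it has a positive density on $\mathbb R^d$. Let $W\ne\{0\}$ be the range of $\Delta_*$.

Suppose $\delta_*>0$. Given $(\zeta_*,\mu_*)$, the vector $Z_*$ has all moments finite and a positive density on the flat $\zeta_*+W=Z_*+W$. Under that conditional distribution, $G(y|Z_*)$ is uncorrelated with every quadratic in $Z_*$, for almost all $y$. Equivalently, the first two moments of $Z_*$ given $Y$ are constant. But with positive probability $Z_*$ lies in the set specified by (3.4), and this is a contradiction.

Suppose $\delta_*=0$. Then $Z_*=\zeta_*$, and taking $Q$ linear gives $G'(Z_*)\,\Delta_*\,{\rm var}_{\mu_*}(U_*)=0$. The variance matrix is nonsingular. Hence $G'(z)\Delta_*=0$ for almost all $z$, and by continuity for all $z$. Thus $G$ is constant on each flat $z+W$, again contradicting (3.4). This proves (3.9).

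*Step (iii): Proof of* (a). The theorem is trivial when $\delta(A)=0$. Otherwise let $O$ be a frame spanning the columns of $(I-P_A)B$, and put

$$V=A^{\rm T}X\,,\quad U=O^{\rm T}X\,,\quad\delta=\delta(A)\,,\quad\Gamma=B^{\rm T}A\,,\quad\Delta=B^{\rm T}O/\delta\,.$$

This is a configuration, with $Z=B^{\rm T}X$ and $\zeta=B^{\rm T}P_AX$. The second assertion in (a) follows from (3.8). If $F$ is a function of $V$ then so is $G(\zeta)-F$, and hence

$${\rm cov}\{g(X)-F(X),\,Q\,|\,V\}=\delta\,{\rm cov}(D,Q\,|\,V)\,. \tag{3.10}$$

By (3.9) and the Cauchy–Schwarz inequality, $c_1\delta\le\rho(F)\max_Q(EQ^2)^{1/2}$. This gives the first assertion.

*Step (iv): Proof of* (b). Write $\psi=\psi(V)=E(Q|V)$. We shall show that there is a constant $b$, depending only on $G$ and $C_0$, with the following property. Given $q$ and $\eta$ there exists $\ell_0$ such that every configuration with that value of $q$ admits a monomial $Q$, and functions $\phi,\phi'\in\Phi_{\ell_0}$, for which

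$$E\big\{\langle\phi(V),D\rangle\,(Q-\psi)\big\}>c_1/4\,,\qquad E\,\|\psi\,\phi(V)-b\,\phi'(V)\|^2<\eta^2\,. \tag{3.11}$$

First consider a single configuration. Choose $Q$ as at (3.9), and put $\gamma={\rm cov}(D,Q|V)$. Both $E\|\gamma\|^2$ and $E\psi^2$ are bounded uniformly over all configurations. We may therefore choose $b$, once and for all, so that

$$E\{\|\gamma\|\,I(|\psi|>b)\}\le c_1/2\,.$$

Define $\phi_*=\gamma/\|\gamma\|$ when $|\psi|\le b$ and $\gamma\ne0$, and $\phi_*=0$ otherwise. Put $\phi_*'=\psi\phi_*/b$. These are functions of $V$ with values in the unit ball of $\mathcal H$. For them, the first expectation in (3.11) is at least $c_1/2$ and the second is zero. Any such function can be approximated in fourth mean by members of $\bigcup_\ell\Phi_\ell$. To see this, approximate by a step function, project its values onto a slightly smaller ball, and round the coefficients. Hence (3.11) holds for some $\phi,\phi'\in\bigcup_\ell\Phi_\ell$.

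Suppose no single $\ell_0$ serves for all configurations with the given $q$. Take a sequence whose $j$th member fails for $\ell_0=j$. By step (i) there is a subsequence along which $r$ is fixed, $\delta$, $\Gamma$ and $\Delta$ converge, and the densities $f_j$ of $(V,U)$ converge pointwise and in $L^1$. The limit is a configuration. Choose $Q$, $\phi$ and $\phi'$ satisfying (3.11) for it.

In view of (3.1), both $\int Q(u)f_j(v,u)\,du$ and $\int f_j(v,u)\,du$ converge in $L^1(dv)$, and the second has a positive limit. Along a further subsequence, therefore, $\psi_j(v)\to\psi(v)$ almost everywhere. The integrands in (3.11) now converge almost everywhere, and they have bounded second moments under $f_j$. By truncation and Scheffé's lemma, their expectations converge. Thus (3.11) holds far along the subsequence, which is a contradiction. This establishes the existence of $\ell_0$. We may take it large enough to serve for smaller values of $q$ too.

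Return to the configuration in step (iii). By (3.10) and (3.11),

$$\begin{aligned}
c_1\delta/4&\le E\big\{\langle\phi,g-F\rangle(Q-\psi)\big\}\\
&=E\big\{\langle\phi,g-F\rangle\,Q\big\}-b\,E\langle\phi',g-F\rangle-E\langle\psi\phi-b\phi',g-F\rangle\\
&\le|M(\phi;A,F)|+b\,|M(\phi';A,F)|+\eta\,\rho(F)\,.
\end{aligned}$$

The last line uses the fact that each of $Q$ and 1 has the form $(w^{\rm T}\tilde X)(w'^{\rm T}\tilde X)$, for unit vectors $w$ and $w'$. Dividing by $1+b$ gives (3.5). $\square$

## 4. PROPERTIES OF CROSS-VALIDATION

In our main result $G$, and hence $d$, is fixed. The dimension $p$, the matrix $B$ and the density $m$ may all change with $n$. Put

$$r_n^2=n^{-4/(d+5)}(\log n)^{d+4}+n^{-1}p\,(\log n)^9\,.$$

**Theorem 4.1.** *Assume* (1.1) *and* (3.1)–(3.4), *with $G$ and $C_0$ fixed, and suppose $p\,(\log n)^{10}/n\to0$. Let $\hat d$, $\hat A$ and $\hat g$ be as defined in section 2. Then there is a constant $C$, depending only on $G$ and $C_0$, such that with probability converging to 1,*

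$$\hat d=d\,,\qquad|P_{\hat A}-P_B|\le C\,r_n\,,\qquad{\rm ISE}(\hat g)\le C\,r_n^2\,.$$

*The convergence is uniform in $B$, and in all densities $m$ satisfying* (3.1) *and* (3.2).

The procedure uses no knowledge of $d$, $G$, $C_0$ or $m$. It ends by giving infinite bandwidth to exactly $p-d$ directions, and asymptotically these are the conditionally irrelevant ones.

Apart from logarithms, the first term in $r_n^2$ is the rate that Hall, Racine and Li (2004) obtain with $d$ relevant continuous variables. It is the larger term when $p\le n^{(d+1)/(d+5)}$. Throughout that range, ignorance of the relevant directions costs at most a logarithmic factor. The second term is the usual price of estimating the entries of $B$. Lower bounds of order $p/n$ for estimating the central subspace hold even for normal designs; see Lin, Li, Huang and Liu (2021).

## 5. EXAMPLES

*5.1. Designs.* Let $X=X_0+\sigma\xi$, where $\sigma>0$ is fixed, $\xi$ is standard normal, and $X_0$ is independent of $\xi$ and satisfies (3.1). Then $m(x)\exp\{|x|^2/(2\sigma^2)\}$ is a mixture of exponentials of linear functions, and so is log-convex. Therefore $X$ satisfies (3.1) and (3.2), with a larger $C_0$. Apart from its tails, $X_0$ is arbitrary. It may be discrete, lie on a curved surface, or be chosen with knowledge of $B$ and $G$ so as to mislead inverse regression. Note that the response in (1.1) depends on $X$, not on $X_0$.

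Conditions (3.1) and (3.2) are also preserved by arbitrary mixing. If there are categorical variables as well, defining a fixed number of cells with probabilities bounded away from zero, then Theorem 4.1 may be applied within each cell.

*5.2. Conditional densities.* Consider first the regression model

$$Y=f(Z)+\varepsilon\,,\qquad Z=B^{\rm T}X\,, \tag{5.1}$$

where $\varepsilon$ is independent of $X$. Suppose $f$ has two continuous derivatives of polynomial growth. Suppose the density of $\varepsilon$ has two square-integrable derivatives, and its characteristic function is nonzero on a dense set. Normal and logistic errors have these properties. Then (3.3) holds.

**Proposition 5.1.** *The conditional density $G$ is transparent in each of the following cases.*

(a) *Model* (5.1) *holds, and for each $w\ne0$, $f$ is unbounded on the line $z+\mathbb Rw$ for all $z$ in a set of positive measure.*

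(b) *Model* (5.1) *holds, and $f$ has a negative definite Hessian at a point $z_0$ for which $\sup_{|z-z_0|>\eta}f(z)<f(z_0)$ for each $\eta>0$.*

(c) *For some bounded function $\omega:\mathbb R\to\mathbb R^d$, the map $\tau(z)=\int\omega(y)\,G(y|z)\,dy$ satisfies $\{\tau(z)-\tau(z')\}^{\rm T}(z-z')>0$ whenever $z\ne z'$.*

*Proof.* Let $Z$ be distributed on $z+W$ as in (3.4), and suppose $E\{Q(Z)|Y\}$ is constant for every quadratic $Q$. Under (5.1),

$$E\big[\{Q(Z)-EQ(Z)\}\,e^{isf(Z)}\big]\;E\big(e^{is\varepsilon}\big)=0\quad\text{for all }s\,.$$

The first factor is continuous and vanishes on a dense set, so it vanishes everywhere. Hence the first two moments of $Z$ given $f(Z)$ are constant.

In case (a), take $w\in W$ and $z$ in the corresponding set. The event $|f(Z)|>t$ has positive probability for each $t$. The conditional mean of $|Z|^2$ on that event diverges as $t\to\infty$, which is a contradiction.

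In case (b), $f$ is strictly concave on a closed ball about $z_0$. Take $z$ so close to $z_0$ that $f(z)$ exceeds the supremum of $f$ outside that ball. Then $f$ has a unique maximum on $z+W$, and the sets on which it is within $\eta$ of that maximum shrink to a point as $\eta\to0$. They have positive probability. The variance of $Z$ conditional on them converges to zero, again a contradiction.

In case (c), let $Z'$ be an independent copy of $Z$. Then

$${\rm tr}\,{\rm cov}\{\omega(Y),Z\}=\tfrac12E\big[\{\tau(Z)-\tau(Z')\}^{\rm T}(Z-Z')\big]>0\,,$$

so $E(Z|Y)$ is not constant. $\square$

Case (a) includes every nonconstant polynomial, of any degree, once $d$ is taken minimal. Indeed, its derivative along any $w\ne0$ is then a nonzero polynomial, and so is nonzero almost everywhere. Case (b) applies equally to $-f$. Any smooth $f$ that vanishes at infinity can be brought under it by an arbitrarily small perturbation. Case (c) includes single-index models that are strictly stochastically increasing. It also includes mixtures of $d+1$ bounded, linearly independent densities whose weights are the multinomial logistic functions of $z$.

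*5.3. The role of the assumptions.* Take $f(z)=z^3-3z$ and $X$ standard normal. Then $Y$ is uncorrelated with every quadratic in $X$, so a version of our search based on the conditional mean would have no slope to follow from a constant fit. Nevertheless Theorem 4.1 applies.

The same $f$ shows why some positivity of $m$ is needed by our approach. For small $|t|$, the three roots of $f(z)=t$ carry a probability distribution with mean 0 and variance 1. Mixing these distributions over $t$ gives a law for $Z$, without full support, under which $E(Z|Y)$ and $E(Z^2|Y)$ are constant.

Some condition like (3.4) also appears unavoidable. Suppose $X$ is normal, $d=1$, and the first two moments of $Z$ given $Y$ are constant. Damian, Pillaud-Vivien, Lee and Bruna (2024) show that efficient statistical query and low-degree polynomial methods then need roughly $p^{3/2}$ observations or more.

## 6. PROOF OF THEOREM 4.1

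In steps (i)–(iv) we study one cycle of the run with $k=d$ and with fixed values of $T$ and $\ell$, to be chosen in step (iv). That run is performed for all sufficiently large $n$. Constants $C$ and $C_1$ depend only on $G$ and $C_0$, whereas $C'$ may depend also on $T$ and $\ell$. The values of $C$ and $C'$ may change from line to line. Probabilities are conditional on the blocks already used. Note that $N\asymp n/(\log n)^2$ and $p\le n$. Put $\epsilon_n=\{p(\log n)^9/n\}^{1/2}$.

*Step (i): Sampling error in $\widehat M$.* We show that, with probability $1-O(n^{-2})$,

$$\max_{t<T}\,\max_{\phi\in\Phi_\ell}\,\big|\widehat M(\phi;A_t,F_t)-M(\phi;A_t,F_t)\big|\le C'\epsilon_n\,. \tag{6.1}$$

The members of $\Phi_\ell$ are bounded by $C'$, and $F_0(x)$ is either a probability density or zero. Hence, by (2.3), the factor in braces at (2.2) is at most

$$C'+\sum_{s<t}|\lambda_s|\,(w_s^{\rm T}\tilde X_i)^2 \tag{6.2}$$

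in absolute value. We use induction on $t$, and suppose that $|\lambda_s|\le C'$ for $s<t$.

By (3.1), outside an event of probability $O(n^{-4})$, every component of $X_i$ and every $w_s^{\rm T}\tilde X_i$ is $O(\log n)$. Replace the $i$th summand in (2.2) by zero on that event. With probability $1-O(n^{-3})$ this leaves the sum unchanged. By the Cauchy–Schwarz inequality it alters the mean by $O(n^{-2})$ in operator norm. Each truncated summand has norm at most $C'p(\log n)^4$. Its expected square has norm at most $C'p(\log n)^6\,|E\tilde X\tilde X^{\rm T}|$, and the last factor is bounded.

The matrix Bernstein inequality (Tropp, 2012) states the following. If $S_i$ are independent, centred, symmetric matrices of order $p+1$, with $|S_i|\le a$ and $|\sum_iES_i^2|\le v$, then

$$P\Big(\Big|\sum_iS_i\Big|\ge u\Big)\le2(p+1)\exp\{-u^2/(2v+2au/3)\}\,.$$

Therefore, with probability $1-O(n^{-2})$, the error at stage $t$ is at most

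$$C'\big[\{p(\log n)^7/N\}^{1/2}+p(\log n)^5/N\big]\le C'\epsilon_n\,.$$

By (3.1) and (6.2), $|M(\phi;A_t,F_t)|\le C'$. Hence $|\lambda_t|\le C'$, which completes the induction and proves (6.1).

*Step (ii): The pursuit stage.* Put $\rho_t=\rho(F_t)$, and let $\epsilon$ denote the right-hand side of (6.1). On the event (6.1), $w_t^{\rm T}M(\phi_t;A_t,F_t)\,w_t$ differs from $\lambda_t$ by at most $\epsilon$. Also, $\|\phi_t\|\le1$ and $E(w_t^{\rm T}\tilde X)^4\le C$. Expanding the square and using (2.3), we obtain

$$\begin{aligned}
\rho_{t+1}^2&\le\rho_t^2-2T^{-1/2}\big(\lambda_t^2-|\lambda_t|\,\epsilon\big)+CT^{-1}\lambda_t^2\\
&\le\rho_t^2-\tfrac12T^{-1/2}\lambda_t^2+T^{-1/2}\epsilon^2\,,
\end{aligned}$$

provided $T^{1/2}\ge2C$. Summing over $t$ gives

$$\max_t\rho_t^2\le\rho_0^2+T^{1/2}\epsilon^2\,,\qquad\min_{t<T}\lambda_t^2\le2T^{-1/2}\rho_0^2+2\epsilon^2\,. \tag{6.3}$$

Suppose $\ell\ge\ell_0$, where $\ell_0$ is given by Theorem 3.1(b) with $q=d+T$ and $\eta=T^{-1/4}$. For the value of $t$ that attains the minimum in (6.3),

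$$c\,\delta(A_t)\le|\lambda_t|+\epsilon+T^{-1/4}\rho_t\,.$$

The spans of the frames $A_t$ increase with $t$, so $\delta(A_T)\le\delta(A_t)$. Consequently,

$$\delta(A_T)\le C\,T^{-1/4}\rho_0+C'\epsilon_n\,. \tag{6.4}$$

*Step (iii): The kernel estimator.* Let $A$ be any frame with $d$ columns, and let $h\le1$. Define the local average

$$\mathcal AF(x)=E\big\{F(X)\,\big|\,|A^{\rm T}(X-x)|\le h\big\}\,,$$

and put $\bar g=L_h*\mathcal Ag$, where $L_h=h^{-1}L(\cdot/h)$ and the convolution is in $y$. We claim that

$$\rho(\bar g)\le C\{\delta(A)+h^2\}\,,\qquad E\int\|\hat g_{A,h}(x)-\bar g(x)\|^2\,m(x)\,dx\le\frac{C(\log n)^d}{Nh^{d+1}}\,. \tag{6.5}$$

Let $\mu$ be the distribution of $A^{\rm T}X$, and let $\mu_h(v)$ be the measure of the ball of radius $h$ about $v$. We use a standard covering argument; compare Györfi, Kohler, Krzyżak and Walk (2002, Chapter 5). If a set $S$ has diameter at most $h$ then $\mu_h\ge\mu(S)$ on $S$. Hence, for each ball $S$ of radius $a\ge h$,

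$$\int_S\mu_h(v)^{-1}\,\mu(dv)\le C\,(a/h)^d\,. \tag{6.6}$$

Jensen's inequality, Fubini's theorem and (6.6) with $a=h$ give $E\|\mathcal AF(X)\|^2\le C\,E\|F(X)\|^2$.

Put $g_0(x)=G(B^{\rm T}P_Ax)$, and write

$$\bar g-g=L_h*\mathcal A(g-g_0)+(g_0-g)+(L_h*g_0-g_0)+L_h*(\mathcal Ag_0-g_0)\,.$$

Convolution with $L_h$ does not increase norms. By Theorem 3.1(a), the first two terms have root mean square at most $C\delta(A)$. By (3.3) and the symmetry of $L$, the third has root mean square at most $Ch^2$. For the fourth, note from (3.7) that the log-density of $\mu$ varies by at most $Ch(1+|v|)$ on the ball of radius $h$ about $v$. The conditional mean of $A^{\rm T}X$ on that ball is therefore within $Ch^2(1+|v|)$ of $v$. Taylor expansion and (3.3) now bound $\|\mathcal Ag_0(x)-g_0(x)\|$ by $h^2$ times a polynomial in $|A^{\rm T}x|$. This proves the first part of (6.5).

Let $\nu$ be the number of points in the block for which $|A^{\rm T}(X_i-x)|\le h$. Given $\nu\ge1$, the estimator (2.1) is an average of $\nu$ independent terms, each with mean $\bar g(x)$ and squared norm $1/(2h)$. When $\nu=0$ its squared distance from $\bar g(x)$ is at most $C$. Since $\nu$ is binomial,

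$$E\|\hat g_{A,h}(x)-\bar g(x)\|^2\le Ch^{-1}E(\nu+1)^{-1}\le Ch^{-1}\min\big[1,\{N\mu_h(A^{\rm T}x)\}^{-1}\big]\,.$$

Integrate using (6.6) over the ball of radius $C\log n$, whose complement has probability $O(n^{-2})$. This gives the second part of (6.5).

*Step (iv): The elimination stage.* Let $F$ be any estimator of the form (2.1), with $h\ge n^{-1/5}$. Then ${\rm CV}(F)-{\rm CV}(g)$ is an average of $N$ independent copies of

$$\|F(X)\|^2-\|g(X)\|^2-2\{F(Y|X)-g(Y|X)\}\,.$$

This variable has mean $\rho(F)^2$ and is bounded by $Cn^{1/5}$. Since $g$ is bounded and $\|F+g\|^2\le Cn^{1/5}$, its second moment is at most $Cn^{1/5}\rho(F)^2$. By Bernstein's inequality, with probability $1-O(n^{-2})$,

$$\big|{\rm CV}(F)-{\rm CV}(g)-\rho(F)^2\big|\le\tfrac12\rho(F)^2+Cn^{-4/5}(\log n)^3\,. \tag{6.7}$$

The number of candidates is at most a power of $\log n$. So, with probability $1-O(n^{-1})$, the selected estimator $F_{\rm new}$ satisfies

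$$\rho(F_{\rm new})^2\le3\min\rho(F)^2+Cr_n^2\,, \tag{6.8}$$

where the minimum is over all candidates.

Next we exhibit a good candidate. Let $A$ be the frame at the start of the cycle, and let $R$ be the orthogonal factor in a polar decomposition of $B^{\rm T}A$. If $\theta\le\pi/2$ is the largest principal angle between the spans of $A$ and $B$, then

$$|BR-A|=2\sin(\theta/2)\le2^{1/2}\sin\theta=2^{1/2}\delta(A)\,.$$

Let $j$ be the largest integer in $[0,J]$ for which $2^{1-j}\ge2^{1/2}\delta(A)$. Then $2^{1-j}\le3\delta(A)+2/n$. The matrix $\Theta_*=2^{j-1}A_T^{\rm T}(BR-A)$ has entries in $[-1,1]$, and

$$A+2^{1-j}A_T\Theta_*=P_{A_T}BR\,.$$

The right-hand side is at distance $\delta(A_T)$ from $BR$. Round the entries of $\Theta_*$ to multiples of $1/\ell$. We obtain a matrix of the form (2.4) whose frame $A'$ satisfies

$$\delta(A')\le\delta(A_T)+\ell^{-1}(d+T)\,\{3\delta(A)+2/n\}\,. \tag{6.9}$$

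By Theorem 3.1(a), $\delta(A)\le\rho_0/c$.

Let $h$ be the power of 2 in $[n^{-1/(d+5)},2n^{-1/(d+5)})$. The frame $A'$ is independent of the block from which the kernel estimators are computed. By (6.5) and Markov's inequality, with probability at least $1-(\log n)^{-2}$,

$$\rho(\hat g_{A',h})\le C\{\delta(A')+r_n\}\,. \tag{6.10}$$

Combining (6.4) and (6.8)–(6.10), we find that with probability $1-O\{(\log n)^{-2}\}$,

$$\rho(F_{\rm new})\le C_1\big\{T^{-1/4}+\ell^{-1}(d+T)\big\}\,\rho_0+C'r_n\,. \tag{6.11}$$

The constant $C_1$ depends on neither $T$ nor $\ell$. Choose $T$ so large that step (ii) applies and $C_1T^{-1/4}\le\frac14$. Then choose $\ell\ge\ell_0$ so large that $C_1(d+T)/\ell\le\frac14$. Both choices depend only on $G$ and $C_0$, and (6.11) becomes

$$\rho(F_{\rm new})\le\tfrac12\rho_0+Cr_n\,. \tag{6.12}$$

*Step (v): Choice of dimension, and completion of the proof.* With probability $1-O(1/\log n)$, inequality (6.12) holds in all $J$ cycles. The initial error, $\rho(0)$, is bounded, and $2^{-J}\le1/n$. Hence this run ends with an estimator $F_*$ for which $\rho(F_*)\le Cr_n$.

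The last block is independent of all runs. With probability $1-O(n^{-1})$, therefore, (6.7) holds on it for the final estimator of every run. It then has three consequences.

First, every run satisfies ${\rm CV}(F)-{\rm CV}(g)\ge-Cr_n^2$, while ${\rm CV}(F_*)-{\rm CV}(g)\le Cr_n^2$. Our assumption on $p$ implies that $r_n^2=o(1/J)$. So $F_*$ comes within $1/J$ of the minimum, and $\hat d\le d$.

Secondly, a run with $k<d$ ends with a frame for which $\delta=1$. By Theorem 3.1(a) and (6.7), its estimator satisfies ${\rm CV}(F)-{\rm CV}(g)\ge\frac12c^2-o(1)$. Hence $\hat d\ge d$ for large $n$.

Thirdly, since $\hat d=d$ we have ${\rm CV}(\hat g)\le{\rm CV}(F_*)$, and so (6.7) gives $\rho(\hat g)\le Cr_n$. Finally, by Theorem 3.1(a),

$$|P_{\hat A}-P_B|=\delta(\hat A)\le\rho(\hat g)/c\le Cr_n\,.$$

All these bounds are uniform in $B$ and $m$. $\square$
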